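# The Optimal Convergence Order of Limited-Memory Anderson Acceleration for Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson acceleration stores a few vectors, whereas quasi-Newton methods store a matrix. In this paper, we determine how much convergence order the missing memory costs. For $d$ nonlinear equations, we give a variant of Anderson acceleration with a sliding window of depth $m$, one evaluation per iteration and no restarts. For $m$ dividing $d$, its exact Q-order is the root $\tau>1$ of
$$\tau^{d+d/m}=2+\tau^{-1}+\dots+\tau^{-m}.$$
Thus the number of correct digits grows by a factor of about $m+2$ every $d+d/m$ evaluations. No condition is imposed on the iterates or their coefficients. Moreover, we prove a matching lower bound for all deterministic methods that form linear combinations of $r$ stored vectors, however the coefficients are computed. Together these results give the optimal Q-order $\exp\big((1+o(1))\frac{\ln r}{d}\big)$ for $1\ll r\ll d$. Finally, on smooth strongly convex functions, a guessing algorithm attains the order $\tau$ from every starting point while retaining the accelerated worst-case rate.

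## 1 Introduction

Consider $\min_{x\in\mathbb R^d}f(x)$, or more generally a system $F(x)=0$, of which $F=\nabla f$ is a special case. Gradient descent is the fixed-point iteration of $G(x)=x-\beta F(x)$. Anderson acceleration (Anderson, 1965) takes an affine combination of the last $m+1$ values of $G$, chosen to make the combined residual small. It needs no Hessians, and $m$ is usually a small constant.

Li and Li (2020) propose this method as an alternative to Newton-like methods. With Chebyshev mixing parameters, they obtain the rate $O(\sqrt\kappa\ln\frac1\epsilon)$ on quadratics with condition number $\kappa$, provided that $m$ is at most an integer defined through the iterates. For nonlinear problems, they bound the new gradient by a linear term plus quadratic terms, with constants that involve the conditioning of the least-squares problems. Because of the linear term, this does not give Newton-like convergence. This leaves two questions. *What order of convergence can a window of depth $m$ deliver? Could any other use of the same memory do better?*

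We answer both. Our starting point is their representation of the residual as a product of mixing steps and projections. The ranges of those projections change at every step. We fix the range by means of an $m\times d$ matrix $S$, and then deliberately miss it by a small prescribed amount.

Assume that $m$ divides $d$; Section 3 removes this restriction. Put
$$p=m+1,\qquad k=d/m,\qquad N=kp=d+d/m.$$
Let $\tau>1$ solve
$$\tau^N=2+\tau^{-1}+\dots+\tau^{-m},\tag{1}$$
and let $\rho=\sqrt\tau$. Define the schedule
$$\ell_t=\begin{cases}1,&t<N,\\ \frac12(\tau^{t-N+1}+\rho^{t-N+1}),&t\ge N,\end{cases}\qquad \delta_t=\ell_t-\ell_{t-1},\qquad \omega_t=\sum_{i=0}^{k-1}\delta_{t+ip}.\tag{2}$$
Write $\mathbf e_t$ for the standard basis vectors of $\mathbb R^m$, with indices modulo $m$.

> **Algorithm 1: Forced Anderson Acceleration($m$)**
>
> **Input:** a point $z$, a number $h\in(0,1)$, a diagonal matrix $D$, a matrix $S\in\mathbb R^{m\times d}$, and directions $Y=(y_0,\dots,y_m)$.
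>
> 1. Define $G(x)=x-DF(x)$ and $u_t=SF(x_t)$.
> 2. Set $x_t=z+hy_t$ for $0\le t\le m$.
> 3. For $t=p,p+1,\dots$, solve the $p\times p$ system
> $$\sum_{i=1}^p\alpha_i=1,\qquad\sum_{i=1}^p\alpha_iu_{t-i}=h^{\omega_t}\|u_{t-1}\|\,\mathbf e_t,\tag{3}$$
> and set $x_t=\sum_{i=1}^p\alpha_iG(x_{t-i})$.

An iteration costs one evaluation of $F$ and $O(md+m^3)$ operations. The storage is $O(md)$.

We say that $x_t\to x^*$ has *Q-order at least* $\tau$ if
$$\liminf_{t\to\infty}\frac{\ln\|x_{t+1}-x^*\|}{\ln\|x_t-x^*\|}\ge\tau,$$
and *exact Q-order* $\tau$ if this ratio tends to $\tau$. Finite termination counts as every order. All orders are measured per evaluation.

### 1.1 Our Contributions

1. We prove that Algorithm 1 converges locally with exact Q-order $\tau$, for every nonsingular Jacobian and almost every $(D,S,Y)$ (Theorem 2). For large $d$, every $d$ evaluations multiply the number of correct digits by about $(m+2)^{m/(m+1)}$. This factor is $2.52$, $3.34$ and $5.06$ for $m=2,3,5$. The classical guarantees are $2$ for finite-difference Newton and restarted conjugate gradients, and $\sqrt2$ for Broyden's method.

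2. We give a guessing algorithm that does not need to know the neighborhood of convergence. It keeps the global rate of any base method, such as Nesterov's, up to a constant factor, and it has Q-order $\tau$ (Theorem 3).

3. We prove that the logarithmic dependence on memory is optimal, including the leading constant (Theorem 4 and Corollary 1). The lower bound holds already for smooth strongly convex minimization.

### 1.2 Related Work

The analyses of windowed Anderson acceleration by Toth and Kelley (2015), Garner et al. (2023) and Lerman and Zhang (2026) give linear rates. Ye et al. (2024) obtain $d$-step superquadratic convergence by maintaining a Jacobian approximation. Broyden's method is $2d$-step quadratic (Gay, 1979), and restarted conjugate gradients are $d$-step quadratic (Cohen, 1972). The secant method with $d+1$ points in uniformly general position has R-order at least the positive root of $\tau^{d+1}=\tau^d+1$ (Ortega and Rheinboldt, 1970). Brent (1973) studies order per evaluation with matrix storage.

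Gao et al. (2023) ask how memory size affects superlinear convergence. Their limited-memory greedy BFGS method has a rate of the form $e^{-ct^2}$, under a conditioning assumption on its Hessian approximation errors. Our rate is doubly exponential and needs no such assumption.

Several ingredients are borrowed.

- On linear problems, (3) with zero right-hand side in its second equation is the induced dimension reduction (IDR) recurrence. Its finite termination is due to Wesseling and Sonneveld (1980) and Sonneveld and van Gijzen (2008). Sketching in Anderson acceleration is also studied by Bucci and Durastante (2026), who relate it to sketched GMRES.
- Random diagonal scaling to make a matrix cyclic comes from black-box linear algebra (Chen et al., 2002).
- The lower bound uses the resisting oracles and chain functions of Nemirovski and Yudin (1983) and Nesterov (2004).

The new ingredients are the graded forcing in (3), which yields (1), and a chain in which each link delays a method with little memory for many steps.

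## 2 The Quadratic Case

In this section, $F(x)=Jx$ with $J$ invertible. This includes gradients of strongly convex quadratics centered at their minimizers. Let $M=I-DJ$ and, when $M$ is invertible, define
$$\xi_j(x)=SJM^{-j}x\in\mathbb R^m,\qquad\text{so that}\qquad \xi_{j+1}(Mx)=\xi_j(x).\tag{4}$$
Starting from $Y$, the iteration without forcing is
$$y_t=M\sum_{i=1}^p\alpha_iy_{t-i},\qquad\sum_{i=1}^p\alpha_i=1,\qquad\sum_{i=1}^p\alpha_i\xi_0(y_{t-i})=0.\tag{5}$$

Suppose that $(\xi_1,\dots,\xi_k)$ is an isomorphism of $\mathbb R^d$. Let $b_t$ be the vector with
$$\xi_1(b_t)=\dots=\xi_{k-1}(b_t)=0,\qquad\xi_k(b_t)=\mathbf e_{t-k+1},$$
and put $v_t=\xi_0(b_t)$. By (4), $(\xi_0,\dots,\xi_{k-1})$ is also an isomorphism. Hence any $m$ consecutive vectors $v_t$ are linearly independent.

**Definition 1.** The triple $(D,S,Y)$ is *admissible* for $J$ if:

- (A1) $M$ and $(\xi_1,\dots,\xi_k)$ are invertible.
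- (A2) The systems for $\alpha$ in (5) are nonsingular for $p\le t\le N$.
- (A3) Any $m$ consecutive terms of $U_0,U_1,\dots$ are linearly independent, where $U_t=\xi_0(y_t)$ for $t<N$ and $U_t=v_t$ for $t\ge N$.

**Theorem 1.** *For every invertible $J$ and almost every diagonal $D$, the matrix $M$ is invertible and has distinct eigenvalues. Whenever $M$ has these two properties, $(D,S,Y)$ is admissible for almost every $(S,Y)$. For an admissible triple, $y_N=0$.*

**Remark.** The last assertion is the IDR termination property. Since $v_t$ is periodic, admissibility amounts to finitely many nonvanishing determinants. It therefore persists under small changes of $J$.

*Proof of Theorem 1.* **Choice of $D$.** Consider $\pi(\lambda,s)=\det(\lambda\operatorname{diag}(s)-J)$. Suppose that its discriminant in $\lambda$ vanishes identically. By Gauss's lemma, $\pi$ has a polynomial factor $\varphi^2$ of positive degree in $\lambda$. As $\pi$ has degree at most one in each $s_i$, the factor $\varphi$ does not depend on $s$. Setting $s=0$ shows that $\varphi^2$ divides the nonzero constant $\det(-J)$, a contradiction.

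Taking $D=\operatorname{diag}(s)^{-1}$, we see that $DJ$ has distinct eigenvalues for almost every $D$. Also, $\det(I-DJ)$ is a nonzero polynomial in $D$.

**Choice of $S$.** The matrix $M^{-1}$ has a real cyclic row vector $a^T$. Choose the rows of $SJ$ to be $a^TM^{-ik}$ for $0\le i<m$. The rows of $(\xi_1,\dots,\xi_k)$ are then $a^TM^{-n}$ for $1\le n\le d$, and they are independent. The determinant is a polynomial in $S$, so (A1) holds for almost every $S$.

**Choice of $Y$.** The determinants in (A2) and (A3) are successively defined rational functions of $Y$. It suffices to find one admissible $Y$.

First choose $U_0,\dots,U_{N-1}$ freely so that all these determinants are nonzero. This is possible because each is a nonzero polynomial in those vectors. The chosen vectors determine the coefficients of every step of (5). In each step $\alpha_p\ne0$, since otherwise (A3) would force all coefficients to vanish.

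Freeze these coefficients. The first equation in (5) now defines a linear map
$$Y\longmapsto(\xi_0(y_t))_{0\le t<N}$$
between spaces of equal dimension $pd=Nm$. Suppose that $Y$ is in its kernel. By (4) and induction on $j$, we have $\xi_j(y_t)=0$ for $0\le j<k$ and $jp\le t<N$. Thus $y_{N-p}=\dots=y_{N-1}=0$. Since $M$ is invertible and $\alpha_p\ne0$, running the recurrence backwards gives $Y=0$.

The map is therefore onto. A preimage of $(U_t)_{t<N}$ is admissible.

**Termination.** Equation (5) gives $\xi_1(y_t)=0$ for $t\ge p$. By (4), $\xi_j(y_t)=0$ for $t\ge jp$. Hence $y_N=0$ by (A1). $\square$

## 3 The General Case

We now consider a nonlinear map $F$ with a zero $x^*$.

**Assumption 1.** There are an invertible matrix $J$ and a constant $\gamma$ such that $\|F(x)-J(x-x^*)\|\le\gamma\|x-x^*\|^2$ near $x^*$.

This holds for $F=\nabla f$ if $f$ is strongly convex with a Lipschitz Hessian. In general, $J$ need not be symmetric and $G$ need not be a contraction.

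**Theorem 2.** *Suppose that Assumption 1 holds and $(D,S,Y)$ is admissible for $J$. There are $h_0,C>0$ such that, whenever $0<h\le h_0$ and $\|z-x^*\|\le h^{3/2}$, all systems (3) are nonsingular and*
$$\Big|\ln\|x_t-x^*\|-\ell_t\ln h\Big|\le C(1+t)^2\qquad(t\ge0).\tag{6}$$
*In particular, Algorithm 1 has exact Q-order $\tau$, and*
$$\frac{\ln(m+2)}{N+m}\le\ln\tau\le\frac{\ln(m+2)}{N}.\tag{7}$$

**Remark.**

1. With $h=\|F(z)\|^{1/2}$, the theorem applies to *every* $z\ne x^*$ close enough to $x^*$. The parameters $(D,S,Y)$ can be drawn once from any distribution with a density.

2. For $m=d$, equation (1) reduces to $\tau^{d+1}=\tau^d+1$. For $m=1$, it becomes $\tau^{2d+1}=2\tau+1$. Both give the golden ratio when $d=1$.

3. If $m<d$ does not divide $d$, append fewer than $m$ dummy unknowns satisfying a nonsingular homogeneous diagonal system, and pad $z$ by zeros. Then $k=\lceil d/m\rceil\ge2$. The dummy subspace is invariant under $J$ and $M$, and almost every $S$ is injective on it. Since $\xi_1(b_t)=0$, no $b_t$ lies in that subspace. By (14) in Appendix A.1, estimate (6) then holds for the original unknowns alone when $t\ge N$.

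*Proof Sketch of Theorem 2.* Take $x^*=0$. The forcing places a small known vector in $\xi_1(x_t)$. The schedule makes the oldest point in the window dominate the update of every other block. That vector therefore moves from $\xi_j$ to $\xi_{j+1}$ every $p$ steps, and it becomes the leading part of the error when it reaches $\xi_k$. The error directions thus cycle through a fixed basis, which keeps the rescaled systems (3) well conditioned.

Relative to $\|u_{t-1}\|$, the forcing has size $h^{\omega_t}$ and the nonlinear remainder has size about $h^{\ell_{t-p}}$. The forcing dominates if $\omega_t<\ell_{t-p}$. For a geometric schedule, the boundary case of this inequality is (1). Appendix A.1 gives the full proof. $\square$

## 4 Guessing Algorithm

Let $f$ be strongly convex with Lipschitz gradient and Hessian. The threshold $h_0$ is unknown, so we guess that it has been reached and test the guess against (6).

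Fix a base method started at $z_0$. Assume that its first $n$ evaluations include a point whose gradient norm is at most $C_0e^{-n/K_0}\|\nabla f(z_0)\|$, where $C_0,K_0\ge1$. Nesterov's method has $K_0=O(\sqrt\kappa)$ and $C_0$ polynomial in $\kappa$. See Lan et al. (2023) for parameter-free accelerated methods.

> **Algorithm 2: Guessing Algorithm**
>
> Let $z$ always be the evaluated point with the smallest gradient norm, initially $z_0$. Stop if a gradient vanishes. For $n=1,2,\dots$:
>
> 1. If no trial is active, start a trial of Algorithm 1 from $z$ with $h=\min\{\frac12,\|\nabla f(z)\|^{1/2}\}$.
> 2. Compute and evaluate the next point $x_t$ of the trial. Abandon the trial if (3) is singular, or if $t\ge N$ and
> $$\left|\frac{\ln\|\nabla f(x_t)\|}{\ln h}-\ell_t\right|>\sqrt{\ell_t}.$$
> 3. If $\|\nabla f(z)\|>e^{-n}\|\nabla f(z_0)\|$, advance the base method by one evaluation.

**Theorem 3.** *Let $(D,S,Y)$ be admissible for $\nabla^2f(x^*)$. From every $z_0$ and for every $\epsilon\in(0,1)$, Algorithm 2 reaches $\|\nabla f(z)\|\le\epsilon\|\nabla f(z_0)\|$ within $4K_0\ln(C_0/\epsilon)+3$ evaluations. Unless it terminates, it eventually consists of a single uninterrupted trial, and its evaluation points have exact Q-order $\tau$.*

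The proof is in Appendix A.2.

## 5 The Lower Bound

We restrict the number of vectors that a method can combine, but not the computation of its coefficients.

**Definition 2.** An *$r$-vector method* is a deterministic rule that produces subspaces $V_t\subseteq\mathbb R^d$ and points $x_t$ with
$$\dim V_t\le r,\qquad x_t\in V_t,\qquad V_{t+1}\subseteq V_t+\mathbb R\nabla f(x_t).$$
The pair $(V_t,x_t)$ is an arbitrary function of the answers $(f(x_s),\nabla f(x_s))_{s<t}$, defined for every list of answers.

Put $E_t=\min_{s\le t}\|x_s-x^*\|$. A run is *local* if $\|x_t-x^*\|\le E_t^{1/(2r)}$ for all large $t$.

Algorithm 1 with $D=\beta I$ is an $(m+1)$-vector method. With $r=O(m)$, the definition also covers Anderson acceleration with any mixing parameters, L-BFGS with a scalar initial matrix, momentum methods, nonlinear conjugate gradients and finite-difference Newton–GMRES($m$). Line searches are allowed, and their evaluations are counted.

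Locality only excludes runs that repeatedly discard all but a $1/(2r)$ fraction of their correct digits. Every nonterminating run of Q-order greater than one is local, since its errors eventually decrease.

Fix a positive definite matrix $A_0$ with distinct eigenvalues, and let $0<\theta<\lambda_{\min}(A_0)$. Let $\mathcal F(A_0,\theta)$ consist of the functions whose Hessian is $\theta$-Lipschitz and everywhere within $\theta$ of $A_0$.

**Theorem 4.** *Let $K\ge r$ be an integer such that*
$$T=d\big(1-(r/K)^{1/8}\big)-K>0.$$
*For every $r$-vector method there is an $f\in\mathcal F(A_0,\theta)$ on which it never evaluates at $x^*$ and, if the run is local,*
$$\ln(1/E_t)\le C\,(2K+3)^{t/T}$$
*for some $C$ and all $t$. In particular, its Q-order on $f$ is at most $(2K+3)^{1/T}$.*

The main step is the following lemma. Fix a smooth radial function $\chi$ equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$. Decrease $\theta$ if necessary so that all symmetric matrices within $\theta$ of $A_0$ have uniformly separated eigenvalues.

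**Lemma 1.** *There are $\bar\eta,C_1>0$, depending only on $A_0,\theta,K,\chi$, with the following property. Let $A$ be symmetric with $\|A-A_0\|\le\theta$, let $0<\eta\le\bar\eta$, and fix an $(r+1)$-vector method. Then there is a polynomial $P$ of degree at most two such that:*

1. *The function $\chi(x/\eta)P(x)$ has $C^3$ norm at most $C_1\eta$.*
2. *The minimizer $\hat x$ of $\frac12x^TAx+P(x)$ satisfies $\|\hat x\|\le\eta/4$.*
3. *On $\frac12x^TAx+\chi(x/\eta)P(x)$, the first $\lceil T\rceil$ evaluation points are at distance at least $\eta^{2K+3}$ from $\hat x$.*

Theorem 4 follows by nesting such perturbations at smaller and smaller scales. The proofs are in Appendices A.3 and A.4.

**Corollary 1.** *Let $6\le r\le d/1024$, and let $\theta$ be small enough, depending on $A_0$ and $r$. Let $\tau^*$ be the supremum of the Q-orders that an $r$-vector method can guarantee on all of $\mathcal F(A_0,\theta)$. Then $\ln\tau^*=\Theta\big(\frac{\ln r}d\big)$, with absolute constants. Moreover,*
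$$\ln\tau^*=(1+o(1))\frac{\ln r}{d}\qquad\text{as }r\to\infty\text{ and }r/d\to0.$$

*Proof.* Take $m=\lfloor r/2\rfloor-2$. Pad the problem if needed, keeping the eigenvalues distinct, and take $D=\beta I$ with $\beta>0$ small. By Theorem 1 and its remark, for small $\theta$ one fixed pair $(S,Y)$ is admissible for every Hessian in the class.

Run Algorithm 2 with gradient descent as the base method. It stores $m+1$ window vectors, the $m+1$ vectors of $Y$, the point $z$ and the base iterate. The sketches and dummy coordinates only enter the coefficients. It is therefore an $r$-vector method, and Theorem 3 with (7) gives
$$\ln\tau^*\ge\frac{\ln(m+2)}{d+d/m+2m+1}.$$

Conversely, Theorem 4 with $K=256r$ gives $T\ge d/4$, so $\ln\tau^*\le4\ln(515r)/d$. For the asymptotic statement, choose $K$ with $K/r\to\infty$, $K/d\to0$ and $\ln K/\ln r\to1$. Then $T/d\to1$. $\square$

## 6 Conclusion

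With $r$ stored vectors, where $1\ll r\ll d$, the number of correct digits can grow by a factor $r^{1+o(1)}$ every $d$ evaluations, and no larger Q-order is possible in the model of Definition 2. Among methods with local runs, $(1+o(1))\frac d{\ln r}\ln\ln\frac1\epsilon$ evaluations are thus necessary and sufficient as $\epsilon\to0$. A sliding-window Anderson iteration attains this bound.

These results are asymptotic and assume exact arithmetic. We do not quantify $h_0$, which may be very small in high dimension, and we make no claim about practical speed. The lower bound is for deterministic methods, and its version for best-so-far errors requires locality.

## A Missing Proofs

### A.1 Proof of Theorem 2

**The schedule.** The function
$$\Phi(\lambda)=\lambda^m(\lambda-1)\sum_{i=0}^{k-1}\lambda^{ip}=\frac{\lambda^N-1}{1+\lambda^{-1}+\dots+\lambda^{-m}}$$
increases from $0$ to $\infty$ on $[1,\infty)$. Equation (1) says that $\Phi(\tau)=1$, so $\tau$ is well defined and $\Phi(\rho)<1$. The right-hand side of (1) lies between $(m+2)\tau^{-m}$ and $m+2$, which gives (7).

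There is a $c_0>0$ such that
$$\delta_t\ge\delta_t-\delta_{t-1}\ge c_0\rho^t\quad(t\ge N),\qquad\ell_{t-p}-\omega_t\ge c_0\rho^t\quad(t\ge p).\tag{8}$$
The first part follows directly from (2). For the second, note that the increment of $\max\{1,\lambda^{n-N+1}\}$ at index $n$ is at most $(\lambda-1)\lambda^{n-N}$. Summing over $n=t+ip$ for $0\le i<k$ gives at most $\Phi(\lambda)\lambda^{t-p-N+1}$. Averaging over $\lambda\in\{\tau,\rho\}$ yields
$$\ell_{t-p}-\omega_t\ge\tfrac12(1-\Phi(\rho))\rho^{t-p-N+1}.$$

**Notation.** Take $x^*=0$. Put
$$\nu_s=\|u_s\|,\qquad q_s=\frac{\nu_s}{\nu_{s-1}},\qquad\zeta_s=\ln q_s-\delta_s\ln h,\qquad a_{s,i}=\alpha_i\frac{\nu_{s-i}}{\nu_{s-1}},$$
where $\alpha$ solves (3) at step $s$.

A quantity indexed by $s$ *has exponent* $\lambda_s$ if the logarithm of its modulus is $\lambda_s\ln h+O((1+s)^2)$. It is *negligible*, written $\mathrm{neg}$, if its norm is at most $e^{C'(1+s)^2}h^{c'\rho^s}$ for constants $C',c'>0$. All constants are independent of $s$, $h$ and $z$. Negligible quantities tend to zero as $h\to0$, uniformly in $s$.

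We prove by induction that $x_s$ is defined, that $\nu_s>0$, and that:

- (a) $B^{-1}\nu_s\le\|x_s\|\le B\nu_s$.
- (b) $|\zeta_s|\le B_1s$ if $s\ge1$.
- (c) $u_s/\nu_s$ is within $\varepsilon_0$ of $\pm v_s/\|v_s\|$ if $s\ge N$.

We choose $\varepsilon_0$ and $B$ first, then $B_1$, and finally $h_0$.

**The first $N$ points.** We have $\omega_s>0$ for $s\ge p$, and $z/h\to0$ as $h\to0$. By Assumption 1 and (A2), $x_s/h\to y_s$ and $u_s/h\to U_s\ne0$ for $s<N$, uniformly in $z$. The coefficients of steps $p,\dots,N$ converge to those of (5). Thus (a) holds for $s<N$. Also $\ln\nu_0=\ln h+O(1)$, and $|\zeta_s|\le B_0$ for $1\le s<N$, with a fixed $B_0$.

Now let $t\ge N$ and assume (a)–(c) for $s<t$. For these $s$, (b) shows that $q_s$ has exponent $\delta_s$ and that $\nu_s$ has exponent $\ell_s$. In particular, Assumption 1 applies to these points when $h_0$ is small.

**Step 1: the coefficients.** We claim that for $p\le s\le t$ the system (3) is nonsingular, and
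$$|a_{s,i}|\le B,\qquad|a_{s,p}|\ge B^{-1}.\tag{9}$$
For $s\le N$, this follows from the convergence just shown, since $\alpha_p\ne0$ in (5). For $s>N$, the system reads
$$\sum_{i=1}^pa_{s,i}\frac{\nu_{s-1}}{\nu_{s-i}}=1,\qquad\sum_{i=1}^pa_{s,i}\frac{u_{s-i}}{\nu_{s-i}}=h^{\omega_s}\mathbf e_s.$$
By (8), the forcing and the ratios $\nu_{s-1}/\nu_{s-i}$ for $i\ge2$ are negligible. For small $\varepsilon_0$ and $h_0$, the system is therefore arbitrarily close to one of the systems
$$a_1=1,\qquad\sum_{i=1}^p\pm a_i\frac{U_{s-i}}{\|U_{s-i}\|}=0.$$
There are finitely many of these. By (A3), each is nonsingular and its solution has $a_p\ne0$. This proves (9), with $\varepsilon_0$ and $B$ independent of $B_1$.

**Step 2: the blocks.** Assumption 1 gives $G(x)=Mx+O(\|x\|^2)$ and $SF(x)=\xi_0(x)+O(\|x\|^2)$. By (a) and (9),
$$\sum_i|\alpha_i|\|x_{s-i}\|^2=O(\nu_{s-1}R_s),\qquad R_s=\max_{1\le i\le p}\nu_{s-i},$$
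and $R_s$ has exponent $\ell_{s-p}$. Hence (3) and (4) give
$$\frac{\xi_1(x_s)}{\nu_{s-1}}=h^{\omega_s}\mathbf e_s+O(R_s),\qquad\frac{\xi_{j+1}(x_s)}{\nu_{s-1}}=\sum_{i=1}^pa_{s,i}\frac{\xi_j(x_{s-i})}{\nu_{s-i}}+O(R_s).\tag{10}$$

For $1\le j\le k$ and $jp\le s\le t$, define nonzero scalars $c_{j,s}$ by
$$c_{1,s}=h^{\omega_s},\qquad c_{j+1,s}=a_{s,p}\,\frac{c_{j,s-p}}{q_{s-p}}.\tag{11}$$
By (9) and induction on $j$,
$$c_{j,s}\ \text{ has exponent }\ \sum_{l=0}^{k-j}\delta_{s+lp}\le\omega_s.\tag{12}$$
We claim that in the same range
$$\xi_j(x_s)=\nu_{s-1}c_{j,s}\,(\mathbf e_{s-j+1}+\mathrm{neg}).\tag{13}$$

By (8) and (12), $R_s/c_{j,s}$ is negligible. This proves the case $j=1$. Assume (13) for some $j<k$, and let $(j+1)p\le s\le t$. The $i$th summand in (10) is
$$a_{s,i}\frac{c_{j,s-i}}{q_{s-i}}(\mathbf e_{s-i-j+1}+\mathrm{neg}),$$
and $c_{j,s-i}/q_{s-i}$ has exponent $\sum_{l=1}^{k-j}\delta_{s-i+lp}$.

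The sequence $\delta$ is nondecreasing. For $i<p$, this exponent therefore exceeds the one for $i=p$ by at least $\delta_n-\delta_{n-1}$, where
$$n=s-p+1+(k-j)p>\max\{N,s\}.$$
By (8) and (9), the summands with $i<p$ are negligible relative to the summand with $i=p$. The latter is $c_{j+1,s}(\mathbf e_{s-j}+\mathrm{neg})$, because $p\equiv1\pmod m$. This proves (13). The constants grow only through the $k$ values of $j$, so they do not depend on $t$.

**Step 3: closing the induction.** For $j<k$, the exponent of $c_{j,t}$ exceeds that of $c_{k,t}$ by at least $\delta_{t+p}$. Thus (13) and (A1) give
$$x_t=\nu_{t-1}c_{k,t}\,(b_t+\mathrm{neg}).\tag{14}$$
So $\|x_t\|$ has exponent $\ell_t$ and is negligible. Assumption 1 then gives
$$u_t=\nu_{t-1}c_{k,t}(v_t+\mathrm{neg}).$$
The pairs $(b_t,v_t)$ take finitely many values, with both vectors nonzero. Hence $\nu_t>0$, and (a) and (c) hold at time $t$, provided that $B$ was chosen large enough for these pairs and $h_0$ is small.

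It also follows that $\ln q_t$ differs from $\ln|c_{k,t}|+\ln\|v_t\|$ by at most $1$. Unroll (11), and use (9) and $\omega_{t-(k-1)p}=\sum_{i<k}\delta_{t-ip}$. We obtain
$$\Big|\sum_{i=0}^{k-1}\zeta_{t-ip}\Big|\le B_2:=(k-1)\ln B+\max_s\big|\ln\|v_s\|\big|+1.\tag{15}$$
The same bound holds at every earlier time from $N$ on. Since $B_2$ does not depend on $B_1$, we may set $B_1=2B_2+kB_0$.

If $t<N+p$, all other indices in (15) are below $N$, so $|\zeta_t|\le B_2+kB_0$. If $t\ge N+p$, subtracting the sums in (15) at times $t$ and $t-p$ gives
$$|\zeta_t|\le|\zeta_{t-N}|+2B_2\le B_1t.$$
This proves (b) and completes the induction.

Summing (b) and using (a) gives (6). Finally, $\ell_t$ grows exponentially and $\ell_{t+1}/\ell_t\to\tau$, so the exact Q-order is $\tau$. $\square$

### A.2 Proof of Theorem 3

Consider the first $n$ rounds. If the base method was skipped in some round later than $n/2$, the relative gradient norm at $z$ is at most $e^{-n/2}$. Otherwise the base method has made at least $n/2$ evaluations. In both cases,
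$$\|\nabla f(z)\|\le C_0e^{-n/(2K_0)}\|\nabla f(z_0)\|.$$
Each round costs at most two evaluations, which proves the first claim.

Suppose that the algorithm does not terminate. By strong convexity, $z\to x^*$, and every sufficiently late trial starts with $\|z-x^*\|=O(h^2)\le h^{3/2}$. Gradient norms and errors are comparable, so (6) also holds for gradient norms, with a larger $C$. For small $h$, we have $C(1+t)^2/|\ln h|\le\sqrt{\ell_t}$ for all $t$. A sufficiently late trial is therefore never abandoned, and there is a last trial.

The last trial passes every test, so $\ln\|\nabla f(x_t)\|=(1+o(1))\ell_t\ln h$. The condition in Step 3 of Algorithm 2 is eventually always false. From then on, all evaluations belong to this trial, whose exact Q-order is $\tau$. $\square$

### A.3 Proof of Lemma 1

Put $\beta=\eta^2$. We answer the method's queries in at most $K$ blocks. At the start of block $l$ we choose unit vectors $g_l,w_l$. During the block we answer according to $\frac12x^TAx+\chi(x/\eta)P_l(x)$, where
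$$P_l(x)=-\beta^2g_1^Tx+\beta\sum_{i<l}(w_i^Tx)(g_{i+1}^Tx).$$
Since $\chi$ is radial, the gradient returned at $x$ lies in
$$Ax+\operatorname{span}\{x,g_1,\dots,g_l,w_1,\dots,w_{l-1}\}.\tag{16}$$

**The explored space is nearly invariant.** Suppose that $t$ queries precede block $l$, and let $X$ be their span. Define
$$H=V_0+AX+\operatorname{span}\{g_i,w_i:i<l\},\qquad\Delta_l=r+2l-1.$$
By (16) and induction over the queries, $H$ contains $X$ and the currently stored subspace. Since $\dim H\le\dim X+\Delta_l$, we can write $H=X\oplus X'$ with $\dim X'\le\Delta_l$. As $AX\subseteq H$, we have for every $j$
$$H+AH+\dots+A^jH\subseteq H+AX'+\dots+A^jX'.\tag{17}$$

**Choice of $g_l$ and $w_l$.** Give the block the length
$$n=\Big\lfloor\frac{d-t}{4\Delta_l}\Big\rfloor,$$
and stop the construction if $n=0$. By (17), the space $\sum_{j=-2}^{2n-2}A^jH$ has dimension at most $t+(2n+1)\Delta_l\le d-n$. Its orthogonal complement $Z$ thus has dimension at least $n$.

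Use coordinates in an orthonormal eigenbasis of $A$. An extreme point of $Z\cap[-1,1]^d$ has at least $n$ coordinates equal to $\pm1$. Normalize it to obtain $g_l$, which has at least $n$ coordinates of modulus at least $d^{-1/2}$.

Let $\mathcal K=\operatorname{span}\{A^jg_l:0\le j\le n-2\}$. On the $n$ corresponding eigenvalues, the divided difference of order $n-1$ annihilates polynomials of degree at most $n-2$. On $1/\lambda$ it takes the value $\pm1/\prod\lambda_i$. The eigenvalues are bounded and uniformly separated, so
$$\operatorname{dist}(A^{-1}g_l,\mathcal K)\ge\sigma$$
for a constant $\sigma\in(0,1]$ depending only on $A_0$ and $\theta$.

Let $w_l$ be the normalized component of $A^{-1}g_l$ orthogonal to $\mathcal K$. It lies in the span of the vectors $A^jg_l$ with $-1\le j\le n-2$. The symmetry of $A$ and the choice $g_l\in Z$ give
$$w_l^TA^{-1}g_l\ge\sigma,\qquad w_l\perp\mathcal K+\sum_{j=-1}^{n-1}A^jH,\qquad g_l\perp H+A^{-1}H.\tag{18}$$

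**Consistency.** By (16) and induction, the $i$th query of the block lies in
$$\sum_{j=0}^{i-1}A^jH+\operatorname{span}\{A^jg_l:0\le j\le i-2\}.$$
By (18), all queries through block $l$ are orthogonal to $w_l$, and all queries before block $l$ are orthogonal to $g_l$. Therefore $(w_i^Tx)(g_{i+1}^Tx)$ vanishes, together with its gradient, at every query through block $i$.

Let $K'\le K$ be the number of blocks, and put $P=P_{K'}$. All answers given are then the true answers for $\frac12x^TAx+\chi(x/\eta)P(x)$. All these queries are orthogonal to $w_{K'}$.

**The number of queries.** Let $d_l$ be the value of $d-t$ before block $l$. Once a block length is zero, all later lengths would also be zero. We may therefore count as if there were $K$ blocks, using
$$d_{l+1}\le d_l\Big(1-\frac1{4\Delta_l}\Big)+1,\qquad\sum_{l=1}^K\frac1{\Delta_l}\ge\frac12\ln\frac{r+2K+1}{r+1}\ge\frac12\ln\frac Kr.$$
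These inequalities give $d_{K+1}\le d(r/K)^{1/8}+K$. The blocks thus contain at least $T$ queries. In particular, $K'\ge1$.

**Size of the perturbation.** On $\|x\|\le\eta$, the derivatives of $P$ of order $j\le2$ are $O(K\eta^{4-j})$. The product rule gives part 1. For small $\eta$, the quadratic $\frac12x^TAx+P$ is uniformly strongly convex, and its gradient at $0$ has norm $\eta^4$. This gives part 2.

**Distance to the minimizer.** Put $\phi_l=g_l^T\hat x$ and $\psi_l=w_l^T\hat x$, and set $\psi_0=-\beta$ and $\phi_{K'+1}=0$. The optimality condition is
$$\hat x=-\beta\sum_{l=1}^{K'}A^{-1}(\psi_{l-1}g_l+\phi_{l+1}w_l).$$
By (18), different pairs $(g_l,w_l)$ are orthogonal with respect to $A^{-1}$. Hence
$$\phi_l=-\beta\,g_l^TA^{-1}(\psi_{l-1}g_l+\phi_{l+1}w_l),\qquad\psi_l=-\beta\,w_l^TA^{-1}(\psi_{l-1}g_l+\phi_{l+1}w_l).$$

Take $\bar\eta$ so small that $\beta\|A^{-1}\|\le\frac12$. Suppose that $|\phi_{l+1}|\le|\psi_l|$, as is true for $l=K'$. The second identity gives $|\psi_l|\le|\psi_{l-1}|$, and the first then gives $|\phi_l|\le|\psi_{l-1}|$. By downward induction, $|\phi_{l+1}|\le|\psi_l|$ for all $l$.

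The second identity and (18) now give $\sigma\beta|\psi_{l-1}|\le2|\psi_l|$. For $\bar\eta\le(\sigma/2)^K$, it follows that
$$|w_{K'}^T\hat x|\ge\beta(\sigma\beta/2)^K\ge\eta^{2K+3}.$$
Since the queries are orthogonal to the unit vector $w_{K'}$, part 3 follows. $\square$

### A.4 Proof of Theorem 4

Let $\eta_{j+1}=\eta_j^{2K+3}$, with $\eta_1\le\min\{\bar\eta,\frac12\}$ so small that $C_1\sum_j\eta_j\le\theta$. Set $\eta_0=\infty$.

We construct functions $f_j\in\mathcal F(A_0,\theta)$ with minimizers $z_j$, such that $f_j$ is quadratic on the ball $\mathcal Q_j$ of radius $\eta_{j-1}/4$ about $z_j$. Start with $f_1(x)=\frac12x^TA_0x$. Let $\mathcal B_j\subseteq\mathcal Q_j$ be the open ball of radius $\eta_j$ about $z_j$.

Let $t_j$ be the first time at which the run on $f_j$ queries a point of $\mathcal B_j$. If there is no such time, then $E_t\ge\eta_j$ for all $t$, and $f=f_j$ proves the theorem.

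Otherwise, fix the answers before time $t_j$ and move the origin to $z_j$. After adjoining $z_j$ to its stored subspace, the continuation of the method is an $(r+1)$-vector method. The known constant $f_j(z_j)$ can be absorbed into its rule. Apply Lemma 1 with $A=\nabla^2f_j(z_j)$ and $\eta=\eta_j$, and put
$$f_{j+1}(x)=f_j(x)+\chi\big((x-z_j)/\eta_j\big)P(x-z_j).$$
Parts 1 and 2 of the lemma show that $f_{j+1}$ has the required properties. They also show that $\mathcal B_{j+1}$ lies in the ball of radius $\eta_j/2$ about $z_j$.

The perturbation leaves the answers before time $t_j$ unchanged. From time $t_j$ on, the run on $f_{j+1}$ agrees with the run in Lemma 1 as long as its queries stay in $\mathcal Q_j$. By part 3, $t_{j+1}>t_j$, and at least one of the following holds:

- (i) $t_{j+1}\ge t_j+T$.
- (ii) The method queries a point outside $\mathcal Q_j$ at a time strictly between $t_j$ and $t_{j+1}$.

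If the construction never stops, the perturbations are summable in $C^3$, so $f_j\to f\in\mathcal F(A_0,\theta)$. The minimizer of $f$ is $x^*=\lim z_j$, and $\|x^*-z_j\|\le\eta_j/2$. Outside $\mathcal B_j$, the functions $f$ and $f_j$ have the same values and gradients. The two runs therefore have the same queries through time $t_j$, and
$$E_t\ge\eta_j/2\quad(t<t_j),\qquad E_t\le2\eta_j\quad(t\ge t_j).\tag{19}$$
In particular, the method never evaluates at $x^*$.

If (ii) holds for a large $j$, the query in question satisfies
$$\|x_t-x^*\|\ge\frac{\eta_{j-1}}8=\frac18\eta_j^{1/(2K+3)}>(2\eta_j)^{1/(2r)}\ge E_t^{1/(2r)},$$
since $2K+3>2r$. In a local run this happens only finitely often. Then (i) holds for all large $j$, so $t_j\ge jT-O(1)$.

For each $t$, we can thus choose $j=t/T+O(1)$ with $t<t_j$. By (19),
$$\ln(1/E_t)\le\ln2+(2K+3)^{j-1}\ln(1/\eta_1)\le C(2K+3)^{t/T}.$$

Finally, suppose that the run has Q-order greater than $(2K+3)^{1/T}$. It is then local, and $\ln(1/E_t)$ eventually grows at least geometrically with a ratio greater than $(2K+3)^{1/T}$. This contradicts the last bound. $\square$
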